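# FRANK–WOLFE AND LEMKE THEOREMS FOR INFINITE-DIMENSIONAL CONVEX CONES

Claude

*Autonomous unpublished manuscript*

We characterise the closed convex cones, with dense span in a real Banach space, on which every weakly sequentially lower semicontinuous quadratic functional attains its infimum whenever this exceeds its infimum over the whole space. In Hilbert space we also answer the question without semicontinuity. We then characterise the cones on which feasibility implies solvability for all linear complementarity problems whose operator is copositive plus and whose quadratic form is weakly sequentially lower semicontinuous on the cone. In finite dimensions only polyhedral cones have this property. In contrast, every infinite-dimensional separable Banach space contains pointed infinite-dimensional cones on which both conclusions hold, even without semicontinuity.

## 1. INTRODUCTION

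Let $X$ be a real Banach space and let $K$ be a closed convex cone in $X$, with dual cone $K^*=\{y\in X^*:\langle y,k\rangle\ge0\ (\forall k\in K)\}$. Replacing $X$ by the closed span of $K$, **we assume throughout that $K-K$ is dense in $X$.** Let $T:X\to X^*$ be linear and continuous, define $T^*:X\to X^*$ by $\langle T^*x,z\rangle=\langle Tz,x\rangle$, let $q\in X^*$, and put
$$Q(x)=\langle Tx,x\rangle,\qquad f(x)=\langle Tx+q,x\rangle .$$

Two classical theorems apply when $K$ is finitely generated. By the Frank–Wolfe Theorem [7], $f$ attains its minimum on $K$ if it is bounded below there. By Lemke's Theorem [13], a feasible linear complementarity problem over $K$ is solvable if $T$ is copositive plus. (The definitions are in Section 3.)

Gowda [8] extended both theorems to other finite-dimensional cones, for self-adjoint copositive plus $T$, assuming that $(T+q\otimes q)(K)$ is closed. He also gave a minimisation result in reflexive spaces, under compactness and nondegeneracy assumptions. Gowda and Seidman [9] gave sufficient conditions for solvability in Hilbert space, and proved that a finite-dimensional cone on which Lemke's Theorem holds must be polyhedral. The same is true of the Frank–Wolfe Theorem [14, Corollary 6]. (See [1, 5] for Hilbert space results with finitely many constraints and Legendre or finite rank forms, and [12] for a recent finite-dimensional extension.)

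Here we ask which cones support these theorems in infinite dimensions, with no closedness or nondegeneracy condition on the pair $(T,q)$. The answer differs from the finite-dimensional one. For instance, on the cone
$$K_0=\Big\{(t,x)\in\mathbb R\oplus\ell^2:\ \sum_n n|x_n|\le t\Big\}\tag{1.1}$$
every feasible copositive plus problem is solvable, and every nonconvex $f$ that is bounded below attains its minimum. Theorems 1 and 3 give necessary and sufficient conditions on $K$ for weakly lower semicontinuous forms. Theorem 2 treats the minimisation of arbitrary forms in Hilbert space. Theorem 4 shows that every cone with a compact base can be approximated by cones that behave like $K_0$.

We use the following terms. A point $d\in K$ is a *support point* if $\langle c,d\rangle=0$ for some nonzero $c\in K^*$. Thus $0$ is a support point unless $K=X$.

A convex cone is *locally compact* if its intersection with the closed unit ball is norm compact. It is *weakly locally compact* if its intersection with $\{x:p(x)\le1\}$ is weakly compact for some seminorm
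$$p(x)=\max_{1\le i\le r}|\langle g_i,x\rangle|\qquad(g_i\in X^*).\tag{1.2}$$
Such a cone is closed, and on it $\|x\|\le\kappa p(x)$ for some $\kappa$. A locally compact cone is weakly locally compact, since its unit vectors are covered by finitely many half-spaces $\{g_i>1\}$.

*Weak-lsc* means weakly sequentially lower semicontinuous. By the Eberlein–Šmulian Theorem, on weakly compact sets this implies lower semicontinuity along nets.

We shall use two further results.

* (James [10].) A nonempty bounded closed convex set in a Banach space is weakly compact if every continuous linear functional attains its supremum on it.
* (Mirkil [15].) A finite-dimensional convex cone is finitely generated if all its linear images are closed.

## 2. ATTAINMENT OF THE MINIMUM

We say that $K$ has *property* (P) if $K^*$ is locally polyhedral away from the origin, in the following sense. For each nonzero $c\in K^*$ there are a norm open neighbourhood $U$ of $c$ and a finite set $D\subset K$ such that
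$$y\in U,\quad\langle y,d\rangle\ge0\ \ (\forall d\in D)\quad\Longrightarrow\quad y\in K^*.\tag{2.1}$$
By shrinking $U$, we may and shall assume that $c$ vanishes on $D$.

**THEOREM 1.** *The following are equivalent.*

(a) *$K$ has property* (P).

(b) *Whenever $Q$ is weak-lsc on $X$ and $\inf_Kf>\inf_Xf$, the functional $f$ attains its minimum on $K$.*

(c) *Statement* (b) *holds for compact, self-adjoint, positive semidefinite $T$.*

The value $\inf_Xf=-\infty$ is allowed. So the strict inequality in (b) holds for every nonconvex $f$ that is bounded below on $K$. We need four lemmas.

**LEMMA 1.** *Suppose that $K\ne X$ has property* (P), *and let $c,U,D$ be as in* (2.1).

(i) *$K\cap y^\perp\subset\operatorname{cone}D$ for every $y\in U\cap K^*$. In particular, $K\cap c^\perp=\operatorname{cone}D$.*

(ii) *For some $\varepsilon>0$, we have $\varepsilon\operatorname{dist}(x,\operatorname{span}D)\le\langle c,x\rangle$ $(\forall x\in K)$.*

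(iii) *The space $L=K\cap(-K)$ is finite-dimensional, and $K^*$ has an interior point $e$ relative to $L^\perp$. If $Y$ is a closed complement of $L$, then $B=\{x\in K\cap Y:\langle e,x\rangle=1\}$ is weakly compact and $K=L+\mathbb R_+B$. In particular, $K$ is weakly locally compact.*

PROOF: (i) Let $x\in K\cap y^\perp$. If $g\in X^*$ is nonnegative on $D$, then $y+\delta g\in K^*$ for small $\delta>0$, and so $\langle g,x\rangle\ge0$. Since $\operatorname{cone}D$ is closed, it contains $x$.

(ii) Let $U$ contain the closed ball of radius $\varepsilon$ about $c$. Then $c-\varepsilon g\in K^*$ for all $g\in D^\perp$ with $\|g\|\le1$. Evaluate at $x$ and take the supremum over $g$.

(iii) By (i), $L$ is the lineality space of $\operatorname{cone}D$. Choose $g\in L^\perp$ positive on $D\setminus L$, and choose $\delta>0$ with $e=c+\delta g\in U$. By (2.1), $e+h\in K^*$ for all sufficiently small $h\in L^\perp$. Hence $\operatorname{dist}(x,L)$ is at most a constant times $\langle e,x\rangle$ on $K$. It follows that $B$ is bounded and that $K=L+\mathbb R_+B$.

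Let $h\in L^\perp$, $\beta=\sup_Bh$ and $y=\beta e-h$. Then $y\in K^*$. If $\beta$ is not attained, then $y\neq0$ and $K\cap y^\perp=L$. Property (P) at $y$ then gives $y-se\in K^*$ for small $s>0$, so that $h\le\beta-s$ on $B$, which is absurd. Every functional on $Y$ is the restriction of such an $h$, so $B$ is weakly compact by James' Theorem. In (1.2) we can now use $e$ and the coordinates of the $L$-component. ∎

**LEMMA 2.** *Suppose that $K$ has property* (P). *Let $\Pi$ be a continuous projection of $X$ onto a subspace $Y$, and let $\widetilde K=\operatorname{cl}\Pi(K)$. Then $\widetilde K$ has property* (P) *in $Y$, and all its support points belong to $\Pi(K)$.*

PROOF: A functional $y\in Y^*$ lies in $\widetilde K^*$ exactly when $y\circ\Pi\in K^*$. Let $c\in\widetilde K^*$ be nonzero, and let $U,D$ correspond to $c\circ\Pi$. Then $\{y:y\circ\Pi\in U\}$ and $\Pi(D)$ satisfy (2.1) at $c$. By Lemma 1(i), $\widetilde K\cap c^\perp=\operatorname{cone}\Pi(D)\subset\Pi(K)$. ∎

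Following [8], we approximate $K$ by finitely generated subcones. In [8] the approximate solutions are shown to be bounded. The next lemma allows them to be unbounded, because they then become exact solutions.

For a convex cone $C\subset K$, consider the system
$$x\in C,\qquad\langle Tx+q,k\rangle\ge0\ \ (\forall k\in C),\qquad\langle Tx+q,x\rangle=0.\tag{2.2}$$
Fix $x_0\in K$. Let $\mathcal C$ be the set of finitely generated subcones of $K$ containing $x_0$, directed by inclusion.

**LEMMA 3.** *Suppose that $K\ne X$ has property* (P), *and that*

(i) *$Q$ is nonnegative and weak-lsc on $K$,*

(ii) *$d\in K$, $Td=0$, $\langle q,d\rangle\le0$ imply $d=0$, and*

(iii) *the system* (2.2) *has a solution $x_C$ for each $C\in\mathcal C$.*

*Then $(x_C)$ has a subnet with one of the following properties.*

(α) *It is bounded and converges weakly to a solution of* (2.2) *on $K$.*

(β) *Its terms solve* (2.2) *on $K$ and lie in a single finitely generated subcone of $K$.*

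PROOF: Let $p$ be the seminorm provided by Lemma 1(iii), and put $t_C=p(x_C)$. Note that each $k\in K$ eventually belongs to $C$.

If $t_C\not\to\infty$, then a subnet stays in a weakly compact subset of $K$ and converges weakly to some $x$. Passing to the limit in (2.2) gives $Tx+q\in K^*$ and, by (i), $\langle Tx+q,x\rangle\le0$. This is (α).

Now let $t_C\to\infty$. Along a subnet, $z_C=x_C/t_C$ converges weakly to some $d\in K$ with $p(d)=1$. From (2.2),
$$0\le Q(z_C)=-\langle q,z_C\rangle/t_C .$$
Hence $\langle q,d\rangle\le0$ and $Q(d)=0$. Dividing the inequality in (2.2) by $t_C$, we also get $c:=Td\in K^*$. By (ii), $c\ne0$. Let $U,D$ correspond to $c$.

We have $\langle c,z_C\rangle\to Q(d)=0$. By Lemma 1(ii), there are $w_C\in\operatorname{span}D$ with $\|z_C-w_C\|\to0$. The $w_C$ converge weakly to $d$ within a finite-dimensional space, so $z_C\to d$ in norm. Therefore
$$y_C:=(Tx_C+q)/t_C\to c\quad\text{in norm}.$$
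Eventually $y_C\in U$ and $D\subset C$. Then (2.1) gives $y_C\in K^*$, so $x_C$ solves (2.2) on $K$. Moreover $x_C\in K\cap y_C^\perp\subset\operatorname{cone}D$. This is (β). ∎

**LEMMA 4.** *Suppose that, for every nonzero $c\in K^*$ and every compact linear map $A:X\to\ell^2$,*
$$x_n\in K,\quad\langle c,x_n\rangle\to0,\quad Ax_n\to z\quad\Longrightarrow\quad z\in A(K\cap c^\perp).\tag{2.3}$$
*Then $K$ has property* (P).

PROOF: Fix $c$ and put $F=K\cap c^\perp$. By (2.3), $A(F)$ is closed for every compact $A$. We first deduce from this that $F$ is finitely generated.

Suppose that $\operatorname{span}F$ is infinite-dimensional. Choose $g_n\in X^*$ with linearly independent restrictions to it and with $\sum\|g_n\|^2<\infty$. The map $Ax=(\langle g_n,x\rangle)_n$ is compact, and the closed span $H$ of $A(F)$ is infinite-dimensional. Let $(u_n)$ be dense in the intersection of $A(F)$ with the unit ball, and put $u=\sum2^{-n}u_n$. Then $u-2^{-n}u_n\in A(F)$ for every $n$. If $\Pi$ is the orthogonal projection onto $u^\perp$, the closed convex cone $\Pi A(F)$ therefore contains all $\pm\Pi u_n$, and so contains $H\cap u^\perp$. But the range of a compact operator contains no infinite-dimensional closed subspace. Thus $F$ is finite-dimensional, and Mirkil's Theorem gives $F=\operatorname{cone}D$ with $D$ finite.

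Let $y\in F^*$. We claim that $c+\delta y\in K^*$ for some $\delta>0$. Otherwise there are $x_n\in K$ with $\langle c+y/n,x_n\rangle<0$. After scaling, $\langle y,x_n\rangle=-1$ and $0\le\langle c,x_n\rangle<1/n$. Applying (2.3) to the rank one map $y$, we find $x\in F$ with $\langle y,x\rangle=-1$, a contradiction.

So the closed convex set $G=K^*-c$ contains $0$ and absorbs each point of $F^*$. By Baire's Theorem, $G$ contains a ball $W$ about $0$ in the Banach space $D^\perp$. Let $V$ be a finite-dimensional complement of $D^\perp$ in $X^*$, so that $F^*=D^\perp+(F^*\cap V)$. The intersection of $F^*$ with a cube about $0$ in $V$ is a polytope $\Sigma$. Since $G$ absorbs its vertices, $\delta\Sigma\subset G$ for some $\delta>0$. Hence $G$ contains $\frac12(W+\delta\Sigma)$, which is a neighbourhood of $0$ in $F^*$. This is (2.1). ∎

PROOF OF THEOREM 1: (a)⇒(b). We may take $T=T^*$. The hypothesis implies that $K\neq X$ and that $f$ is bounded below on $K$. Hence $Q\ge0$ on $K$. Let $M=\operatorname{Ker}T\cap q^\perp$, so that $f$ is invariant under translation by $M$. As in [8], there are two cases.

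*Case 1: $M\cap K=\{0\}$.* Here we use only that $Q$ is weak-lsc on $K$. By the Frank–Wolfe Theorem, $f$ has a minimiser $x_C$ on each $C\in\mathcal C$. It solves (2.2) with $2T$ in place of $T$, and $f(x_C)\to\inf_Kf$.

Suppose that $d\in K$, $Td=0$ and $\langle q,d\rangle\le0$. Since $f(td)=t\langle q,d\rangle$ is bounded below for $t\ge0$, we have $d\in M$, and so $d=0$. Thus Lemma 3 applies. In case (α), the weak limit minimises $f$ on $K$. In case (β), $\inf_Kf$ is the infimum over one finitely generated subcone, and is attained by the Frank–Wolfe Theorem.

*Case 2: $M\cap K\ne\{0\}$.* The cone $K+M$ is not dense, because $\inf_Kf>\inf_Xf$. So some nonzero $c\in K^*$ vanishes on $M$. By Lemma 1(i), $N=\operatorname{span}(M\cap K)$ is finite-dimensional. A relative interior point $d$ of $M\cap K$ is a support point of $K$, and
$$K+N=K+\mathbb Rd.\tag{2.4}$$
Let $\Pi$ be a continuous projection with kernel $N$, and let $Y,\widetilde K$ be as in Lemma 2. Since $f\circ\Pi=f$, we have $\inf_{\widetilde K}f=\inf_Kf>\inf_Yf$. For the restriction of $f$ to $Y$, the role of $M$ is played by $M\cap Y$.

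Let $x\in M\cap\widetilde K$. Then $\langle c,x\rangle=0$, so Lemma 2 gives $x=\Pi k$ with $k\in K$. Now $k\in x+N\subset M$, whence $k\in N$ and $x=0$. By Case 1, $f$ has a minimiser $b$ on $\widetilde K$.

If $b$ were not a support point of $\widetilde K$, then $\mathbb R_+(\widetilde K-b)$ would be dense in $Y$. The first order condition at $b$ would give $2Tb+q=0$ on $Y$, and the second order condition would then give $Q\ge0$ on $Y$. So $b$ would minimise $f$ on $Y$, which is false. By Lemma 2, $b=\Pi k$ for some $k\in K$, and this $k$ minimises $f$ on $K$.

(b)⇒(c) holds because continuous convex functions are weak-lsc.

(c)⇒(a). Let $c,A,x_n,z$ be as on the left of (2.3), and put
$$h(x)=\varepsilon\|Ax-z\|^2+\langle c,x\rangle .$$
Up to a constant, $h$ is a functional of the kind in (c). We have $\inf_Kh=0$, while $\inf_Xh<0$ if $\varepsilon>0$ is small. So $h$ vanishes at a point of $K$. This proves (2.3), and Lemma 4 applies. ∎

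**Remark.** The inequality $\inf_Kf>\inf_Xf$ cannot be replaced by mere boundedness below unless $K$ is finitely generated. Indeed, if all the functionals $\|Ax-z\|^2$ with $A$ compact attain their minima on $K$, then all the cones $A(K)$ are closed. The first part of the proof of Lemma 4 then applies to $K$ itself.

In Hilbert space we can also determine what is needed when semicontinuity is dropped.

**THEOREM 2.** *Let $X$ be a Hilbert space. The following are equivalent.*

(a) *Every $f$ with $\inf_Kf>\inf_Xf$ attains its minimum on $K$.*

(b) *$K$ has property* (P), *and $\operatorname{cl}(K+\mathbb Rd)$ is locally compact for every support point $d$.*

*The implication* (b)⇒(a) *holds in every Banach space.*

PROOF: (b)⇒(a). The preceding proof used semicontinuity only on $K$ or on $\widetilde K$, and $\widetilde K\subset\operatorname{cl}(K+\mathbb Rd)$ by (2.4). These cones are now locally compact, so weakly convergent sequences in them converge in norm.

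(a)⇒(b). Property (P) follows from Theorem 1. Let $d$ be a support point, and put $K'=\operatorname{cl}(K+\mathbb Rd)$. Then $K'\ne X$, and its dual cone is $K^*\cap d^\perp$. Adjoining $\pm d$ to the sets $D$, we see that $K'$ has property (P). Write $K'=L+\mathbb R_+B$ as in Lemma 1(iii), with $Y=L^\perp$, and let $\Pi$ be the orthogonal projection onto $Y$. We must show that $B$ is norm compact.

Let $S$ be a bounded self-adjoint operator on $Y$, let $\alpha=\inf_{x\in B}\langle Sx,x\rangle$, and put
$$h(x)=\langle S\Pi x,\Pi x\rangle-\alpha\langle e,x\rangle^2+(\langle e,x\rangle-1)^2 .$$
Since $d\in L$, we have $\inf_Kh=\inf_{K'}h=\inf_Bh=0$. If $\inf_Xh<0$, then $h$ has a zero in $K$ by (a). Otherwise $h$ is convex, and has a zero in the weakly compact set $B$. In either case $\alpha$ is attained on $B$.

The operators $S$ form the dual of the space of self-adjoint trace class operators on $Y$. Write $(x\otimes x)v=\langle x,v\rangle x$. By James' Theorem, the closed convex hull of $\{x\otimes x:x\in B\}$ is weakly compact in that space. So every sequence in $B$ has a subsequence with $x_n\to x$ weakly and $x_n\otimes x_n\to R$ weakly. Testing against the operators $v\otimes v$ gives $R=x\otimes x$. Testing against the identity then gives $\|x_n\|\to\|x\|$. Hence $x_n\to x$ in norm. ∎

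## 3. AN APPLICATION TO COMPLEMENTARITY PROBLEMS

The *Generalised Linear Complementarity Problem* $GLCP(T,K,q)$ is the system (2.2) with $C=K$. It is *feasible* if $Tx_0+q\in K^*$ for some $x_0\in K$. The operator $T$ is *copositive plus* on $K$ if $Q\ge0$ on $K$ and $(T+T^*)k=0$ whenever $k\in K$ and $Q(k)=0$.

**THEOREM 3.** *The following are equivalent.*

(a) *Whenever $T$ is copositive plus on $K$ and $Q$ is weak-lsc on $K$, feasibility of $GLCP(T,K,q)$ implies solvability.*

(b) *Feasibility implies solvability whenever $T$ is compact, self-adjoint and positive semidefinite.*

(c) *For every continuous linear map $A$ from $X$ into a Banach space, $A(K)$ is closed or is dense in $A(X)$.*

(d) *$K+\mathbb Rd$ is weakly locally compact for every support point $d$.*

(e) *$K$ has property* (P), *and $K+\mathbb Rd$ is closed for every support point $d$.*

Statement (a) covers every monotone $T$, that is, every $T$ with $Q\ge0$ on $X$. Statement (c) is a uniform counterpart of the closedness hypothesis in [8].

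**LEMMA 5.** *Let $d\in K$ and suppose that $K+\mathbb Rd$ is closed. If $Q$ is weak-lsc on $K$, then it is weak-lsc on $K+\mathbb Rd$. If $K$ is locally compact, then so is $K+\mathbb Rd$.*

PROOF: The complete metric space $K'=K+\mathbb Rd$ is the union of the closed sets $K-nd$. By Baire's Theorem, one of them contains all points of $K'$ within some distance $\varepsilon>0$ of some $b\in K'$. With $a=b+nd$, we obtain
$$a+\varepsilon x\in K\qquad(x\in K',\ \|x\|\le1).$$
This gives the second assertion. It also gives the first, since $Q(a+\varepsilon x)-\varepsilon^2Q(x)$ is a continuous affine function of $x$. ∎

PROOF OF THEOREM 3: We use the auxiliary statement

(∗) *For each nonzero $c\in K^*$ and each compact $A:X\to\ell^2$, the map $Jx=(\langle c,x\rangle,Ax)$ carries $K$ onto a closed subset of $\mathbb R\oplus\ell^2$.*

We prove (a)⇒(b)⇒(∗)⇒(e)⇒(a) and (e)⇒(d)⇒(c)⇒(∗). The first implication is clear.

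(b)⇒(∗). Let $u\in\operatorname{cl}J(K)$ and put $w=(1,0)$. Since $c$ does not vanish identically on $K$, there is an $x_0\in K$ such that $v=Jx_0-u$ satisfies $\langle w,v\rangle>0$. The operator
$$S=\frac{w\otimes w}{\langle w,v\rangle}+\Big(I-\frac{v\otimes v}{\|v\|^2}\Big)$$
is self-adjoint, satisfies $Sv=w$, and has $\langle Sz,z\rangle>0$ for $z\ne0$. Put $T=J^*SJ$ and $q=-J^*Su$. Then $Tx_0+q=J^*w=c$, so $GLCP(T,K,q)$ is feasible. By (b) it has a solution $x$, and
$$\langle S(Jx-u),Jk-Jx\rangle\ge0\qquad(\forall k\in K).$$
Letting $Jk\to u$, we get $Jx=u$.

(∗)⇒(e). Property (P) follows from Lemma 4. Let $d\ne0$ be a support point, with $\langle c,d\rangle=0$ and $0\neq c\in K^*$. Suppose that $x$ lies in the closure of $K+\mathbb Rd$ but not in $K+\mathbb Rd$. For each $n$ choose $y_n\in K^*$ with $\langle y_n,x+nd\rangle<0$. Choose $g\in X^*$ with $\langle g,d\rangle=1$. Let $A$ have the coordinates $\delta_n(y_n-\langle y_n,d\rangle g)$, where the $\delta_n>0$ are so small that $A$ is compact.

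Since $Jd=0$, we have $Jx\in\operatorname{cl}J(K)$. So $Jx=Jk$ for some $k\in K$. With $s=\langle g,k-x\rangle$, it follows that for $n\ge s$,
$$0\le\langle y_n,k\rangle=\langle y_n,x+sd\rangle\le\langle y_n,x+nd\rangle<0,$$
a contradiction.

(e)⇒(a). Let $x_0\in K$ and $c=Tx_0+q\in K^*$. If $c=0$, then $x_0$ is a solution. So let $c\ne0$, which implies $K\neq X$. The functional $c$ vanishes on $M=\operatorname{Ker}T\cap\operatorname{Ker}T^*\cap q^\perp$.

*Case 1: $M\cap K=\{0\}$.* Let $C\in\mathcal C$ have generators $k_1,\dots,k_m$. On writing $x=\sum\lambda_jk_j$, the system (2.2) becomes a complementarity problem on $\mathbb R^m_+$ with the copositive plus matrix $(\langle Tk_j,k_i\rangle)$. It is feasible because $x_0\in C$, so it is solvable by Lemke's Theorem.

Suppose that $d\in K$, $Td=0$ and $\langle q,d\rangle\le0$. Since $T$ is copositive plus, $T^*d=0$. Hence $\langle q,d\rangle=\langle c,d\rangle\ge0$, so $d\in M$ and $d=0$. Lemma 3 now yields a solution.

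*Case 2: $M\cap K\ne\{0\}$.* By Lemma 1(i), $M\cap K$ is finite-dimensional. Define $N,d,\Pi,Y$ as in Case 2 of Theorem 1. By (2.4) and (e), the cone $\Pi(K)=(K+\mathbb Rd)\cap Y$ is closed. It has property (P) by Lemma 2, and $Q$ is weak-lsc on it by Lemma 5. Also
$$\langle T\Pi x,\Pi z\rangle=\langle Tx,z\rangle,\qquad\langle q,\Pi x\rangle=\langle q,x\rangle\qquad(x,z\in X).$$
So the problem induced on $\Pi(K)\subset Y$ is feasible and copositive plus. For it the role of $M$ is played by $M\cap Y$, which meets $\Pi(K)$ only in $0$. By Case 1 it has a solution $\Pi k$ with $k\in K$. The displayed identities show that $k$ solves $GLCP(T,K,q)$.

(e)⇒(d). As in the proof of Theorem 2, the closed cone $K+\mathbb Rd$ differs from $X$ and has property (P). Apply Lemma 1(iii).

(d)⇒(c). This is an adaptation of Dieudonné's closedness argument [4]. Suppose that $A(K)$ is not dense in $A(X)$. By separation, $K^*$ contains a nonzero functional of the form $\varphi\circ A$. So all points of $Z=K\cap\operatorname{Ker}A$ are support points.

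If $Z$ contained linearly independent unit vectors $u_1,u_2,\dots$, then for $d=\sum2^{-n}u_n$ the cone $K+\mathbb Rd$ would contain their span. This is incompatible with an estimate $\|x\|\le\kappa p(x)$. Hence $N=\operatorname{span}Z$ is finite-dimensional. Taking $d$ in the relative interior of $Z$, we see that $K+N=K+\mathbb Rd$ is weakly locally compact, with seminorm $p$, say.

Let $K_1$ be the intersection of $K+N$ with a closed complement of $N$. Then $A(K_1)=A(K)$ and $K_1\cap\operatorname{Ker}A=\{0\}$. Let $x_n\in K_1$ and $Ax_n\to z$. If $p(x_n)$ were unbounded, a subsequence of $x_n/p(x_n)$ would converge weakly to a nonzero point of $K_1\cap\operatorname{Ker}A$. So $(x_n)$ has a weak cluster point $x\in K_1$, and $Ax=z$.

(c)⇒(∗). The first coordinate is nonnegative on $J(K)$ but not on $J(X)$, so $J(K)$ is not dense in $J(X)$. ∎

**COROLLARY.** *Let $K$ be locally compact. Then every feasible $GLCP(T,K,q)$ with $T$ copositive plus on $K$ is solvable if and only if $K+\mathbb Rd$ is closed for every support point $d$. In that case, every $f$ with $\inf_Kf>\inf_Xf$ attains its minimum on $K$.*

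PROOF: Every $Q$ is weak-lsc on $K$. By Lemma 5, $K+\mathbb Rd$ is locally compact whenever it is closed. Apply Theorems 3 and 2. ∎

## 4. INFINITE-DIMENSIONAL EXAMPLES

In finite dimensions, a convex cone that is dense in $A(X)$ equals $A(X)$. So Theorem 3 and Mirkil's Theorem give back the characterisation of polyhedral cones in [9]. In infinite dimensions there are many more cones.

**THEOREM 4.** *Let $e\in X^*$, and let $B$ be a norm compact convex subset of $\{x:\langle e,x\rangle=1\}$ with dense span. Let $b\in B$ be a point that is not a support point of $\mathbb R_+B$. For every $\varepsilon>0$ there is a compact convex set $B'$ with*
$$B\subset B'\subset b+(1+\varepsilon)(B-b)$$
*such that $\mathbb R_+B'$ satisfies the conditions of Theorem 3, and hence those of the Corollary.*

Every nonzero separable Banach space contains such a set $B$. One may take $b=\sum2^{-n}b_n$, where $(b_n)$ is dense in $B$.

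**LEMMA 6.** *Let $E$ be a relatively weakly compact subset of $\{x:\langle e,x\rangle=1\}$ with dense span, and let $K=\mathbb R_+\overline{\operatorname{conv}}E$. Suppose that no support point of $K$ is the weak limit of a sequence of distinct points of $E$. Then $K$ satisfies the conditions of Theorem 3.*

PROOF: By Krein's Theorem, $\overline{\operatorname{conv}}E$ is weakly compact, so $K$ is closed. We verify (c). Suppose that $A(K)$ is not dense in $A(X)$, and take a nonzero $c=\varphi\circ A$ in $K^*$. By the hypothesis, $E_0=\{v\in E:\langle c,v\rangle<\delta\}$ is finite for some $\delta>0$. We may assume that $E_0\ne E$. The set $B_1=\overline{\operatorname{conv}}(E\setminus E_0)$ is weakly compact, $c\ge\delta$ on it, and $K=\operatorname{cone}E_0+\mathbb R_+B_1$.

Let $A(w_n+k_n)\to z$, with $w_n\in\operatorname{cone}E_0$ and $k_n\in\mathbb R_+B_1$. Then $\langle c,k_n\rangle$ is bounded, so along a subsequence $k_n\to k\in K$ weakly. Thus $Aw_n\to z-Ak$ weakly. The finitely generated cone $A(\operatorname{cone}E_0)$ is weakly closed, and so $z\in A(K)$. ∎

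PROOF OF THEOREM 4: Let $N_n$ be a finite $n^{-2}$-net in $B$, and put
$$E=\bigcup_n\Big\{v+\frac\varepsilon n(v-b):v\in N_n\Big\},\qquad B'=\overline{\operatorname{conv}}E .$$
The set $E$ lies in the compact convex set $b+(1+\varepsilon)(B-b)$, and its closure contains $B$. This gives the inclusions.

Weak limits of sequences of distinct points of $E$ lie in $B$. Suppose that a nonzero $c\in(\mathbb R_+B')^*$ vanishes at $u\in B$. Choosing $v\in N_n$ within $n^{-2}$ of $u$, we get
$$0\le\Big(1+\frac\varepsilon n\Big)\frac{\|c\|}{n^2}-\frac\varepsilon n\langle c,b\rangle .$$
This fails for large $n$, since $\langle c,b\rangle>0$. So Lemma 6 applies. ∎

Below, $(e_n)$ is the standard basis of $\ell^2$.

**Example 1.** Let $E=\{(1,\pm e_n/n):n\ge1\}$. Its only limit point is $(1,0)$. A functional that is nonnegative on $E$ and vanishes at $(1,0)$ is zero. So Lemma 6 and the Corollary apply to the cone $K_0$ of (1.1). In the same way, $\{(t,x):\sum|x_n|\le t\}$ satisfies the conditions of Theorem 3, although it is not locally compact.

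**Example 2.** Theorems 1 and 3 describe different classes of cones. In $\mathbb R\oplus\ell^2\oplus\mathbb R$, let
$$K=\Big\{(t,x,s):\sum|x_n|\le t,\ \sum n|x_n|\le s\Big\}.$$
This is the closed convex cone generated by $(1,0,0)$, $d=(0,0,1)$ and the points $(1,\pm e_n,n)$. Hence
$$K^*=\{(\tau,y,\sigma):\ \tau,\sigma\ge0,\ \ |y_n|\le\tau+n\sigma\ \ (\forall n)\}.$$
At a nonzero point of $K^*$ we have $\tau+\sigma>0$. So there is an $m$ such that $|y_n|<\tau+\sigma$ for all $n>m$, throughout a neighbourhood of that point. In that neighbourhood the inequalities with $n>m$ follow from $\sigma\ge0$. Thus $K$ has property (P). However, $d$ is a support point, and
$$K+\mathbb Rd=\Big\{(t,x,s):\sum|x_n|\le t,\ \sum n|x_n|<\infty\Big\}$$
is not closed.

Here $K$ is locally compact and $\operatorname{cl}(K+\mathbb Rd)$ is not. By Theorem 2, "weak-lsc on $X$" cannot be replaced by "weak-lsc on $K$" in Theorem 1.

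**Example 3.** Semicontinuity cannot be omitted from Theorem 3(a). Let $a=(10^{-n})_{n\ge1}$ and
$$B=\overline{\operatorname{conv}}\{-a,e_1,e_2,\dots\}\subset\ell^2,\qquad K=\mathbb R_+(\{1\}\times B).$$
The point $(1,0)$ is not a support point, so Lemma 6 applies. Put $m_n(x)=x_{n-1}+x_n+x_{n+1}$, with $x_0=0$, and define
$$\Phi(t,x)_n=(1-2^{-n})m_n(x)+\tfrac23\,2^{-n}t,\qquad T(t,x)=(\gamma t,-\Phi(t,x)),\qquad q=(-1,0).$$
For large $\gamma$, we have $Q>0$ on $K\setminus\{0\}$ and $T(1,0)+q\in K^*$. So the problem is copositive plus and feasible.

Suppose that it has a solution. Since $q\notin K^*$, this has the form $t(1,x)$ with $t>0$ and $x\in B$. Then $x$ maximises $\langle y,\cdot\rangle$ on $B$, where $y=\Phi(1,x)$. From $m_n(x)\ge-\frac19$ we get $y_1\ge\frac5{18}$ and $\langle y,-a\rangle\le\frac1{81}$. As $y_n\to0$, the point $x$ is a finite convex combination of those $e_n$ for which $y_n$ equals $\lambda=\max_jy_j$. Thus
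$$m_n(x)\le r_n:=\frac23+\frac{\lambda-\frac23}{1-2^{-n}},\qquad\text{with equality if }x_n>0 .$$
Let $k$ and $l$ be the first and last indices with $x_n>0$.

* If $\lambda>\frac23$, then $(r_n)$ is strictly decreasing. But $r_k=m_k\le m_{k+1}\le r_{k+1}$.
* If $\lambda<\frac23$, then $(r_n)$ is strictly increasing, and $l>1$ because $r_1<1$. But $r_l=m_l\le m_{l-1}\le r_{l-1}$.
* If $\lambda=\frac23$, then $x_k+x_{k+1}=\frac23$ and $x_{k+2}=0$. Hence $l\ge k+3$. But $x_{l-1}+x_l=\frac23$ then gives $\sum x_n\ge\frac43$.

Each case is contradictory, so there is no solution.

Our last result shows that the new cones cannot be found among the usual positive cones, or among cones with interior points.

**PROPOSITION.** *If $X$ is infinite-dimensional, $K\ne X$ and $K-K=X$, then $K$ does not have property* (P).

PROOF: Suppose that it does, and take $L,e$ from Lemma 1(iii). The set $W=\{y:e\pm y\in K^*\}$ is weak\* closed and is pointwise bounded on $K-K=X$. So it is weak\* compact. It contains a neighbourhood of $0$ in $L^\perp$, so by the Krein–Milman Theorem it has an extreme point $y\ne\pm e$. Choose $h\ne0$ annihilating the finite sets $D$ that correspond to $e+y$ and $e-y$. Then $y\pm sh\in W$ for small $s>0$, a contradiction. ∎

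**Remark.** The geometry above is modelled on polyhedral Banach spaces, introduced by Klee [11]. Property (P) is a conic analogue of polyhedrality together with the property $(\Delta)$ studied in [6]. The hypothesis of Lemma 6 corresponds to (IV)-polyhedrality (see [2] for the definitions). The use of small dilations in Theorem 4 is borrowed from polyhedral renorming theory, as in [3].

We have not determined which cones, among those that are not locally compact, satisfy Theorem 3(a) with the semicontinuity hypothesis deleted. Conditions (c)–(e) are necessary for this, and Example 3 shows that they are not sufficient.
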